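# Exact Optimal Group Sizes in a Representative Democracy

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of representative democracy due to Magdon-Ismail and Xia, $n$ voters are split into groups, each group elects a representative, and the representatives decide a binary issue by majority. Their main theorem says that the optimal homogeneous group size is bounded if a representative's error decays at most polynomially in the size of her group. With a further concavity assumption, they bound the average size in an optimal unrestricted partition. We remove the concavity assumption, replace the polynomial one by a sharp threshold, and determine the optimum.

1. For every $n$, every group of an optimal partition obeys an explicit size bound whose leading constant is best possible. All but an explicit number of groups have the same size.
2. Optimal groups stay bounded if and only if a single representative is optimal for only finitely many $n$. The transition occurs at an explicit exponential rate of decay of the error.
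3. Below this rate and for large $n$, all but at most $2k-1$ groups have a common size $k$ that maximizes an explicit function. The exceptional groups solve a finite problem, and the number $2k-1$ cannot be reduced.

## 1 Introduction

Consider a large population facing a yes/no question that has a correct answer. Each person is right with a probability, her *competence*, drawn independently and uniformly from $[0,1]$. A referendum is then no better than a coin toss. Now let the population split into groups, each of which sends its most competent member to an assembly. A group of $K$ people sends someone who is right with probability $\mu(K)=K/(K+1)$. Larger groups send better representatives, but fewer of them.

Magdon-Ismail and Xia (2018) formalized this tradeoff and proved that groups of constant size are best when the cost of voting is fixed. Their theorems do not identify the best partition. In the example, we will show that for large $n$ it has an odd number of groups, all but at most six of which have exactly six members. Their theorems also need $1-\mu(K)$ to decay at most polynomially and, for unequal groups, need conditions on the shape of $\mu$.

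**Key questions.**

1. For which election processes do optimal groups stay bounded as the population grows?
2. When they do, which partition is optimal?

We answer both questions for a single issue with a fixed cost of voting.

### 1.1 Our Contributions

We write MX for Magdon-Ismail and Xia (2018) and use the numbering of their arXiv version. Suppose $\mu(K_*)\ge\frac12+\epsilon$ and $\mu(K)\le 1-A/K^\alpha$ for all $K$. Put $\rho=-\ln(1-4\epsilon^2)/(2K_*)$. Theorem 2 of MX bounds the optimal homogeneous group size by

$$\frac2\rho\left(\ln\frac{32}{9\epsilon^2}+\ln\frac1A+\alpha\ln\frac{2\alpha}{e\rho}\right).\tag{1}$$

Their Theorem 3 gives the same bound, up to rounding, for the average size in an optimal partition when $\mu$ is concave. Their Theorem 4 gives nearly equal sizes when $\mu$ is non-decreasing and log-concave and $1-\mu$ is log-convex. None of our results needs a shape condition, not even monotonicity.

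**Theorems 1, 2 and 3 (every population size, informally put).** Under the two inequalities on $\mu$ above:

1. The *largest* group of an optimal partition is bounded in terms of $K_*,\epsilon,A,\alpha$. As $A\to0$ the bound is $(2+o(1))\ln(1/A)/\rho$, and the constant 2 is sharp.
2. The average size is at most $(1+o(1))\ln(1/A)/\rho$. This is half of (1), and it is also sharp.
3. All but a bounded number of groups have exactly the same size.

For $\alpha=0$ and fixed $A$, the size bounds also remove a factor $\ln(1/\epsilon)$ from (1).

The next two results use the rates

$$r^*=\sup_{K:\,\mu(K)>1/2}\frac{-\ln\big(4\mu(K)(1-\mu(K))\big)}{2K},\qquad \lambda=\limsup_{K\to\infty}\frac{-\ln(1-\mu(K))}{K}.$$

The polynomial assumption of MX forces $\lambda=0$.

**Theorem 4 (sharp threshold, informally put).** Optimal groups are bounded if $\lambda<r^*$. If $\lambda>r^*$, one representative for the entire population is optimal for infinitely many $n$. Boundedness can fail in no other way, even when $\lambda=r^*$.

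**Theorem 5 (exact optimum, informally put).** If $\lambda<r^*$ and $n$ is large, all but at most $2k-1$ groups have one size $k$ that attains $r^*$. The optimal number of representatives is therefore $n/k+O(1)$. We find the optimal error probability up to a factor $1+o(1)$. If $k$ is unique, the optimal partitions are eventually periodic in $n$ with period $2k$.

Finally, for $d$ issues, Theorem 7 of MX bounds the optimal homogeneous size by $O(\ln d)$. Our Theorem 6 bounds the average size in unrestricted optimal partitions, and does so independently of $d$ once $n$ exceeds a constant multiple of $\ln d$.

The main tool is Lemma 1. It attaches to any one representative an exponential tilt, which controls both the effect of splitting her group and the error of the whole assembly, for every $n$.

### 1.2 Related Work and Discussions

The closest work is MX. The factor $(4\mu(1-\mu))^{L/2}$ appears in their Lemma 5, so the comparison of two fixed homogeneous sizes by their rates is implicit there. Revel, Lin and Halpern (2021) obtain a linear optimal assembly size in a different model, in which the most competent members of the whole population are selected. Like Feld and Grofman (1984), they evaluate added members through pivotal probabilities. Lemma 1(a) is a relative of that argument. Karotkin and Paroush (2003) and Arrhenius and Markström (2024) study other tradeoffs between the size and the competence of a committee.

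Exponential tilting is classical (Chernoff, 1952), and the asymptotic computation in Theorem 5 follows the method of Bahadur and Ranga Rao (1960). In decentralized detection, identical sensors achieve the best error exponent (Tsitsiklis, 1988), and under a resource budget one maximizes Chernoff information per unit cost (Chamberland and Veeravalli, 2004). The rate $r^*$ is that quantity in our setting. An error exponent does not see $o(n)$ voters, however, so it neither bounds the largest group nor identifies the optimal partition.

The reduction to a problem over residues follows Gomory's (1965) treatment of integer programs with large right-hand sides. We also use a known inequality between the variance and the largest atom of an integer random variable; see Bobkov, Marsiglietti and Melbourne (2022).

## 2 Modeling Representative Democracy

The following model is that of MX.

**Definition 1.** A *group competence function* is a map $\mu:\{1,2,\dots\}\to[0,1)$. A *partition* $\vec K=(K_1,\dots,K_L)$ of $n$ is a list of positive integers with sum $n$, whose order is immaterial. The representatives vote independently, and representative $i$ is correct with probability $\mu(K_i)$. The *error* $\mathrm{Err}(\vec K)$ is the probability that at most $L/2$ of them are correct. We write $\mathcal E(\vec K)=-\ln\mathrm{Err}(\vec K)$.

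We exclude $\mu(K)=1$, since in that case $(K,K,n-2K)$ never errs.

**Definition 2.** A partition is *optimal* if it minimizes the error among partitions of $n$. For $K\le n$, the *homogeneous* partition $\vec H_K$ has $\lfloor n/K\rfloor-1$ groups of size $K$ and one group containing the remaining voters. It is *optimal homogeneous* if it minimizes the error among $\vec H_1,\dots,\vec H_n$.

Throughout, we assume

**(A1)** $\mu(K_*)\ge\frac12+\epsilon$ for some $K_*$ and some $0<\epsilon<\frac12$.

For any such pair $K_*,\epsilon$, put

$$\rho=\frac{-\ln(1-4\epsilon^2)}{2K_*},\qquad C=\ln\frac{5}{(\frac12-\epsilon)^2}.$$

The polynomial condition is used only where stated:

**(A2)** $\mu(K)\le1-A/K^\alpha$ for all $K$, where $0<A\le1$ and $\alpha\ge0$.

Terms of the form $\alpha\ln(c\alpha)$ are read as $0$ when $\alpha=0$.

**Definition 3.** Let $h(K)=-\ln(1-\mu(K))$ and $\bar h(K)=\max_{j\le K}h(j)$. Let $I(K)=-\frac12\ln(4\mu(K)(1-\mu(K)))$ if $\mu(K)>\frac12$, and $I(K)=0$ otherwise. Set

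$$r^*=\sup_K\frac{I(K)}K,\qquad \mathcal K=\{K:I(K)=r^*K\},\qquad\lambda=\limsup_{K\to\infty}\frac{h(K)}K.$$

The *value* of a group of size $K$ at *tilt* $t\ge0$ is

$$g_K(t)=-\ln\big(\mu(K)e^{-t}+(1-\mu(K))e^t\big).$$

Note that $r^*\ge\rho>0$. If $\mu(K)\le\frac12$, then $g_K(t)\le0$. Otherwise, with $\theta_K=\frac12\ln\frac{\mu(K)}{1-\mu(K)}$,

$$I(K)=\ln\cosh\theta_K,\qquad g_K(t)=I(K)-\ln\cosh(t-\theta_K).\tag{2}$$

In both cases,

$$-t\le g_K(t)\le h(K)-t,\qquad g_K(t)\le I(K)\le\tfrac12h(K).\tag{3}$$

## 3 Optimal Representative Democracy for One Issue

### 3.1 Optimal Group Size for Every Population

We begin with a bound on each individual group.

**Theorem 1 (Largest group).** *Let $n\ge K_*$, and let $M$ be the largest group size in an optimal partition of $n$. Then*

$$\rho M\le\bar h(M)+\max\{\bar h(M),C\}.$$

An optimal assembly is at least as accurate as $\vec H_{K_*}$, so some of its groups have value roughly $\rho$ per voter or more. A very large group could be profitably split into copies of such a group. The difficulty is to make both statements at the same tilt.

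*Proof.* The proof rests on two lemmas. For $x\ge0$ put

$$\Psi(x)=x-\tfrac12\ln\big(96(2+x)\big).$$

Then $\Psi(x)<x$ and $0<\Psi'(x)<1$.

**Lemma 1 (Pivotal tilt).** *Let $\vec K$ be any partition with $L\ge2$ groups, and fix a group $i$. There is a $t\ge0$ with the following two properties.*

*(a) If $\vec K'$ is obtained by replacing group $i$ with an odd number of groups, of sizes $J_1,\dots,J_{2a+1}$, then*

$$\mathcal E(\vec K')\ge\mathcal E(\vec K)-g_{K_i}(t)+\sum_b g_{J_b}(t).$$

*(b) $\Psi(\mathcal E(\vec K))\le h(K_i)+\sum_{j\ne i}g_{K_j}(t)$.*

*Proof.* Write $p_j=\mu(K_j)$, $q_j=1-p_j$, $m=\lfloor L/2\rfloor\ge1$ and $\mathcal E=\mathcal E(\vec K)$. Let $W$ count the correct representatives other than $i$, and let $G(s)=\mathbb P[W\le s]$. The sequence $G$ is positive for $s\ge0$. It is log-concave, being the convolution of $\mathbf 1[s\ge0]$ with Bernoulli mass functions. Define $t$ by

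$$z=e^{-2t}=G(m-1)/G(m)\in(0,1].$$

The log-concave sequence $G(s)z^s$ takes equal values at $m-1$ and $m$. Hence

$$G(s)z^s\le G(m)z^m\quad\text{for all integers }s.\tag{4}$$

Conditioning on the vote of $i$ gives

$$\mathrm{Err}(\vec K)=G(m)(q_i+p_iz)=G(m)e^{-t-g_{K_i}(t)}.\tag{5}$$

For (a), let $X$ count the correct new representatives. The new assembly errs exactly when $W+X\le m+a$. By (4),

$$\mathrm{Err}(\vec K')=\mathbb E\,G(m+a-X)\le G(m)\,\mathbb E z^{X-a}=G(m)e^{-t-\sum_bg_{J_b}(t)}.$$

Comparing with (5) proves (a).

For (b), suppose first that $z=1$. Then (4) gives $G(m)=1$, so $t=\mathcal E=0$ and (b) holds. Now let $z<1$ and $\phi(x)=\mathbb E x^W=\prod_{j\ne i}(q_j+p_jx)$. The numbers

$$\pi_s=(1-z)G(s)z^s/\phi(z),\qquad s\ge0,$$

have generating function $\frac{\phi(zx)}{\phi(z)}\cdot\frac{1-z}{1-zx}$. They are therefore the distribution of a sum $Z$ of independent Bernoulli variables and one geometric variable, and

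$$\operatorname{Var}Z=\sigma^2+\frac z{(1-z)^2},\qquad\sigma^2=\sum_{j\ne i}\frac{p_jq_jz}{(q_j+p_jz)^2}.$$

By (4), $\pi_m$ is the largest atom of $Z$. Adding an independent uniform variable on $[0,1]$ to $Z$ gives a density bounded by $\pi_m$, and any such density has variance at least $1/(12\pi_m^2)$. Thus $\pi_m^{-2}\le1+12\operatorname{Var}Z$. Since $(1-z)^2+12z\le12$, we obtain

$$y:=\left(\frac{\phi(z)}{G(m)z^m}\right)^2=\frac{(1-z)^2}{\pi_m^2}\le12+12(1-z)^2\sigma^2.\tag{6}$$

We next bound $\sigma^2$ in terms of $\mathcal E$. Using $z\le q_j+p_jz$,

$$\ln\frac{\phi(z)}{\phi(\sqrt z)^2}=-\sum_{j\ne i}\ln\left(1-\frac{p_jq_j(1-\sqrt z)^2}{q_j+p_jz}\right)\ge(1-\sqrt z)^2\sigma^2\ge\frac{(1-z)^2\sigma^2}4.$$

Markov's inequality gives $\phi(\sqrt z)\ge G(m)z^{m/2}$, and (5) gives $G(m)\ge e^{-\mathcal E}$. So the left side is at most $\frac12\ln y+\mathcal E$, and (6) becomes

$$y\le12+48\mathcal E+24\ln y.$$

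As $24\ln y\le y/2+24(\ln48-1)<y/2+69$, it follows that $y\le96(2+\mathcal E)$.

Finally, (5) and the definition of $y$ give $\mathrm{Err}(\vec K)=y^{-1/2}z^{-m}\prod_{j=1}^L(q_j+p_jz)$. Equivalently,

$$\mathcal E-\tfrac12\ln y=(L-2m)t+\sum_{j=1}^Lg_{K_j}(t).$$

The left side is at least $\Psi(\mathcal E)$. On the right, $L-2m\le1$ and $t+g_{K_i}(t)\le h(K_i)$. This proves (b). ∎

The logarithmic loss in $\Psi$ is offset, up to a constant, by the polynomial factor in a binomial tail.

**Lemma 2 (Benchmark).** *If $n\ge K_*$ and $\mathrm{Err}(\vec K)\le\mathrm{Err}(\vec H_{K_*})$, then $\mathcal E(\vec K)>\Psi(\mathcal E(\vec K))\ge\rho n-C$.*

*Proof.* Let $p=\frac12+\epsilon$, $q=1-p$ and $m=\lfloor n/K_*\rfloor-1$. Lowering the first $m$ competences in $\vec H_{K_*}$ to $p$, and the last to $0$, can only increase the error. Using $\binom mj\le2^m/\sqrt{m+1}$,

$$\begin{aligned}\mathrm{Err}(\vec K)&\le(4pq)^{m/2}\sqrt{p/q}\sum_{j\le(m+1)/2}\binom mj2^{-m}(q/p)^{(m+1)/2-j}\\&\le(4pq)^{m/2}\sqrt{p/q}\,\min\left\{1,\frac p{2\epsilon\sqrt{m+1}}\right\}.\end{aligned}$$

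Since $m\ge n/K_*-2$, the factor before the minimum is at most $(8q^3)^{-1/2}e^{-\rho n}$. Also $m+1\ge n/(2K_*)$, and $\rho K_*=\frac12\ln\frac1{4pq}\le\frac{\epsilon^2}{2pq}$. Hence the square of the minimum is at most

$$\min\left\{1,\frac1{4q\rho n}\right\}\le\frac{2+1/(4q)}{2+\rho n}\le\frac5{4q(2+\rho n)}.$$

It follows that $\mathcal E(\vec K)\ge u-c$, where $u=\rho n+\frac12\ln(2+\rho n)$ and $c=\frac12\ln\frac5{32q^4}>0$. Because $\frac12\ln x\le x/5$, we have $2+u\le\frac65(2+\rho n)$. Using $0<\Psi'<1$,

$$\Psi(\mathcal E(\vec K))\ge\Psi(u)-c\ge\rho n-\tfrac12\ln(18/q^4)\ge\rho n-C.\qquad∎$$

We now prove the theorem. Write $\bar h=\bar h(M)$. If $L=1$, then $M=n$ and Lemma 2 gives $\rho M\le h(M)+C$. Otherwise, apply Lemma 1 to a largest group.

Fix $k\le M$ and write $M=2ak+s$ with $a\ge0$ and $1\le s\le2k$. Replacing the largest group by $2a$ groups of size $k$ and one of size $s$ cannot decrease the error. By Lemma 1(a) and (3),

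$$2a\,g_k(t)\le g_M(t)-g_s(t)\le g_M(t)+t\le\bar h.$$

Also $2g_k(t)\le\bar h$ by (3). Adding the two inequalities and using $M\le(2a+2)k$ gives

$$g_k(t)\le2\bar hk/M\qquad\text{for every }k\le M.$$

Lemma 2 and Lemma 1(b) now yield $\rho n-C\le\bar h+2\bar h(n-M)/M$, that is,

$$(\rho M-2\bar h)\,\frac nM\le C-\bar h.$$

If $\rho M>2\bar h$, then $n\ge M$ implies $\rho M\le\bar h+C$. ∎

**Corollary 1 (Every group has constant size).** *Under (A2), for $n\ge K_*$, every group in every optimal partition has size at most*

$$\bar M=\frac2\rho\left(C+2\ln\frac1A+2\alpha\ln\frac{4\alpha}{e\rho}\right).$$

*As $A\to0$ with $K_*,\epsilon,\alpha$ fixed, every size is at most $(2+o(1))\ln(1/A)/\rho$.*

*Proof.* By Theorem 1, $x=M$ satisfies

$$\rho x\le C+2\ln(x^\alpha/A).\tag{7}$$

This gives the asymptotic claim. The tangent bound $2\alpha\ln x\le\rho x/2+2\alpha\ln\frac{4\alpha}{e\rho}$ shows that every positive solution of (7) is at most $\bar M$. ∎

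The average size, which is the quantity bounded by MX, admits a better constant. In a homogeneous partition $\vec H_K$ the average size is at least $K$, so the next theorem bounds $K$ as well.

**Theorem 2 (Number of representatives).** *Assume (A2) and $n\ge K_*$. If an optimal or optimal homogeneous partition has $L$ groups, then $\bar K=n/L$ satisfies $\rho\bar K\le C+\ln(\bar K^\alpha/A)$. In particular,*

$$\bar K\le\frac2\rho\left(C+\ln\frac1A+\alpha\ln\frac{2\alpha}{e\rho}\right),$$

*and $\bar K\le(1+o(1))\ln(1/A)/\rho$ as $A\to0$ with the other parameters fixed.*

*Proof.* The assembly errs if all its members do. By concavity of the logarithm,

$$\mathcal E(\vec K)\le\sum_ih(K_i)\le L\ln(\bar K^\alpha/A).\tag{8}$$

Combine this with Lemma 2 and divide by $L$. This gives the first inequality and the asymptotic claim. For the closed form, use $\alpha\ln x\le\rho x/2+\alpha\ln\frac{2\alpha}{e\rho}$. ∎

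The closed form is (1) with $C$ in place of $\ln\frac{32}{9\epsilon^2}$. It is smaller whenever $\epsilon\le\frac15$, and $C$ stays bounded as $\epsilon\to0$.

### 3.2 Near-Homogeneity of Group Sizes

Two different sizes cannot both be efficient at the same tilt. This forces most groups to have equal size.

**Theorem 3 (Near-homogeneity).** *Suppose $k\in\mathcal K$ and $n\ge k$. In an optimal or optimal homogeneous partition with smallest group size $K_1$, all but at most*

$$1+\frac{\ln5+2h(k)+h(K_1)}{\ln\cosh(r^*/3)}$$

*groups have the same size. Under (A2), the set $\mathcal K$ is nonempty, and for $n\ge\bar M$ this number is at most $1+\big(\ln5+3\ln(\bar M^\alpha/A)\big)/\ln\cosh(\rho/3)$.*

*Proof.* Put $\delta=\ln\cosh(r^*/3)<r^*/3$. Define the *defect* of size $j$ by

$$D_j(t)=r^*j-g_j(t)\ge r^*j-I(j)\ge0.$$

**Lemma 3 (Separation of sizes).** *For each $t\ge0$, at most one size $j$ has $D_j(t)<\delta$.*

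*Proof.* Suppose $j<j'$ both do. Their competences exceed $\frac12$, since otherwise the defect is at least $r^*$. By (2), both $\theta_j$ and $\theta_{j'}$ are within distance less than $r^*/3$ of $t$. The function $\ln\cosh$ is 1-Lipschitz, so $I(j')-I(j)<2r^*/3$. But $I(j')>r^*j'-r^*/3$ and $I(j)\le r^*j$, which give $I(j')-I(j)>2r^*/3$. ∎

We may assume $L\ge2$. Apply Lemma 2 with $K_*=k$ and $\epsilon=\mu(k)-\frac12$, for which the constants $\rho$ and $C$ equal $r^*$ and $C_k:=\ln5+2h(k)$. Apply Lemma 1 to the smallest group. Together they give

$$r^*n-C_k\le h(K_1)+\sum_{i\ge2}g_{K_i}(t),\quad\text{and so}\quad\sum_{i\ge2}D_{K_i}(t)\le C_k+h(K_1).\tag{9}$$

Lemma 3 now gives the first claim.

Under (A2), $I(K)/K\to0$, so $r^*$ is attained at some $k$. For the original $K_*$ and $\rho$, both $x=k$ and $x=K_*$ satisfy $\rho x\le I(x)\le h(x)$, and hence (7). Thus $k,K_*\le\bar M$. Theorem 2 shows that $\bar K$ satisfies (7), so $K_1\le\bar K\le\bar M$. Since $r^*\ge\rho$, the second claim follows. ∎

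### 3.3 The Threshold for Bounded Groups

We say that *optimal groups are bounded* if one constant bounds every group in every optimal partition of every $n$.

**Theorem 4 (Sharp threshold).**

1. *If $\lambda<r^*$, optimal groups are bounded.*
2. *If $\lambda>r^*$ or $\lambda=\infty$, the single group $(n)$ is the unique optimal partition for infinitely many $n$.*
3. *In all cases, optimal groups are bounded if and only if $(n)$ is optimal for only finitely many $n$.*

*The same statements hold for optimal homogeneous partitions.*

*Proof.* We first treat partitions with more than one group.

**Lemma 4 (Bounded remainder).** *Suppose $\lambda\le r^*<\infty$. Then $\mathcal K$ is finite and nonempty, and for some $\eta>0$,*

$$D_j(t)\ge\eta j\qquad\text{for all }j\notin\mathcal K\text{ and }t\ge0.\tag{10}$$

*Moreover, there is a constant $N$ such that every optimal or optimal homogeneous partition with $L\ge2$ places all but at most $N$ voters in groups of one size belonging to $\mathcal K$.*

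*Proof.* By (3), $\limsup_j I(j)/j\le\lambda/2<r^*$. This gives the claims about $\mathcal K$ and (10).

Fix $k\in\mathcal K$. By enlarging $N$, we may assume $n>\max\{k,10C_k/r^*\}$. Choose $K_0$ with $h(j)\le\frac65r^*j$ for all $j\ge K_0$. The smallest size satisfies $K_1\le n/2$. If $K_1\ge K_0$, then (9) and (3) give

$$r^*n-C_k\le h(K_1)+\tfrac12\sum_{i\ge2}h(K_i)\le\tfrac35r^*(n+K_1)\le\tfrac9{10}r^*n,$$

a contradiction. So $K_1<K_0$.

By (9) and (10), the groups whose sizes lie outside $\mathcal K$ contain a bounded number of voters. By Theorem 3, all but a bounded number of groups share one size. Since $\mathcal K$ is finite, the lemma follows. ∎

For part 1, $\lambda$ is finite, so $r^*$ is finite by (3). Fix $k\in\mathcal K$. For large $n$, the single group has $\mathcal E=h(n)<r^*n-C_k$, so by Lemma 2 it is strictly worse than $\vec H_k$. Lemma 4 bounds all remaining optima.

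For part 2, suppose first that $r^*<\lambda<\infty$. Uniformly over $j\le n$, we have $h(j)\le\lambda j+o(n)$. For any partition with $L\ge2$, Lemma 1(b) applied to its smallest group gives

$$\Psi(\mathcal E(\vec K))\le h(K_1)+r^*(n-K_1)\le\tfrac12(\lambda+r^*)n+o(n).$$

Along a subsequence, the single group has $\Psi(h(n))=\lambda n+o(n)$, which is eventually larger.

If $\lambda=\infty$, there are infinitely many $n$ with $h(n)>0$ and $h(n)/n\ge h(j)/j$ for all $j\le n$. When $L\ge2$, the smallest $\lceil L/2\rceil$ groups contain at most $2n/3$ voters, and the assembly errs if all their representatives do. For these $n$, therefore, $\mathcal E(\vec K)\le\frac23h(n)<h(n)$.

In part 3, necessity is immediate. Conversely, if $(n)$ is optimal only finitely often, then part 2 and (3) give $\lambda\le r^*<\infty$, and Lemma 4 applies.

The partitions $(n)$ and $\vec H_k$ are both homogeneous, so the same proof covers the homogeneous case. ∎

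Corollary 1 of MX requires voter competences to have a continuous density. Theorem 4 needs much less.

**Corollary 2 (No infallible voters).** *Suppose competences are drawn i.i.d. from a distribution with no atom at $1$, and each group elects one of its members by any process satisfying (A1). Then $\lambda=0$, so optimal groups are bounded.*

*Proof.* Let $F$ be the distribution function. For $s<1$, all $K$ members have competence at most $s$ with probability $F(s)^K$. Thus $1-\mu(K)\ge(1-s)F(s)^K$, and $\lambda\le-\ln F(s)$. Let $s\uparrow1$. ∎

**Example 1 (A small atom).** Let a voter have competence $1$ with probability $a\in(0,1)$ and competence $\frac12$ otherwise. Let each group elect its best member. Then $1-\mu(K)=\frac12(1-a)^K$, so $\lambda=-\ln(1-a)$. Also $4\mu(K)(1-\mu(K))\ge(1-a)^K$, so $r^*\le\lambda/2$. Optimal groups are unbounded, however small $a$ is. ∎

### 3.4 The Optimal Partition

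**Definition 4.** A *pattern* for $n$ is a pair $(k,B)$, where $k\in\mathcal K$ and $B$ is a finite multiset of sizes other than $k$ whose sum is congruent to $n$ modulo $k$. It is *even* if $\sum_{j\in B}(j-k)\equiv n\pmod{2k}$, and *odd* otherwise. Its *weight* is

$$w_n(k,B)=\frac{\sqrt{k/(2\pi)}}{\sinh\theta_k}\exp\Big(\sum_{j\in B}D_j(\theta_k)+\theta_k\mathbf 1[\text{even}]\Big).$$

When $n\ge\sum_{j\in B}j$, let $P_n(k,B)$ be the partition that completes $B$ with groups of size $k$.

This partition has $\big(n-\sum_{j\in B}(j-k)\big)/k$ groups, so the number of groups has the parity of the pattern.

**Theorem 5 (Exact optimum).** *Suppose $\lambda<r^*$. The minimum weight $w_n^*$ of a pattern for $n$ exists and depends only on $n$ modulo $2\operatorname{lcm}\mathcal K$. For all sufficiently large $n$:*

1. *Every optimal partition is $P_n(k,B)$ for a pattern of minimum weight, and $|B|\le2k-1$.*
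2. *The optimal error is $(1+o(1))\,w_n^*\,n^{-1/2}e^{-r^*n}$.*
3. *Every optimal homogeneous group size belongs to $\mathcal K$.*
4. *If $\mathcal K=\{k\}$, the optimal partitions of $n+2k$ are exactly the optimal partitions of $n$ with two groups of size $k$ added.*

*Proof.* A pattern always exists, because $B$ can consist of one suitable size. We have $D_k(\theta_k)=0$, so Lemma 3 gives $D_j(\theta_k)\ge\delta$ for $j\ne k$. By (10), these defects tend to infinity with $j$. Hence only finitely many patterns have weight below any given number, and the minimum exists. Its periodicity is clear from the definition.

Suppose $|B|\ge2k$. List $B$ in any order. Two of the partial sums of the numbers $j-k$, including the empty sum, agree modulo $2k$. Deleting the elements between them leaves a pattern with the same parity and strictly smaller weight. So every minimizer has $|B|\le2k-1$.

Next, fix $(k,B)$, put $\theta=\theta_k$, and let $n\to\infty$ in a residue class modulo $2k$ for which $(k,B)$ is a pattern. Code correct votes as $+1$ and wrong votes as $-1$, and let $S$ be their sum in $P_n(k,B)$. Define a product measure $\widetilde{\mathbb P}$ by multiplying the probability of vote $v$ from a group of size $j$ by $e^{-\theta v+g_j(\theta)}$. Then

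$$\mathrm{Err}(P_n(k,B))=e^{-r^*n+\sum_{j\in B}D_j(\theta)}\sum_{s\le0}e^{\theta s}\,\widetilde{\mathbb P}[S=s].$$

Under $\widetilde{\mathbb P}$, the variable $S$ is the sum of $n/k-O(1)$ fair signs and an independent bounded variable. By Stirling's formula, $\sqrt n\,\widetilde{\mathbb P}[S=s]$ is uniformly bounded, and it tends to $\sqrt{2k/\pi}$ for each fixed $s$ with the parity of the pattern. It vanishes for the other parity. The sum of $e^{\theta s}$ over $s\le0$ is $1/(2\sinh\theta)$ for odd $s$ and $e^\theta/(2\sinh\theta)$ for even $s$. Dominated convergence gives

$$\mathrm{Err}(P_n(k,B))=(1+o(1))\,w_n(k,B)\,n^{-1/2}e^{-r^*n}.\tag{11}$$

By Theorem 4 and Lemma 4, for large $n$ all optimal partitions come from one finite set of pairs $(k,B)$. Add to this set the minimizers for every residue class. The weights take finitely many values on it, so (11) eventually rules out every pattern that is not a minimizer. This proves parts 1 and 2.

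For part 3, Theorem 4 and Lemma 4 show that for large $n$ an optimal homogeneous $\vec H_K$ has at least two groups of some size $k\in\mathcal K$. This forces $K=k$.

For part 4, we must also compare patterns of equal weight. Fix a residue class modulo $2k$ and a number $n_0$ in it, large enough that every candidate $P_{n_0}(k,B)$ exists. Let this candidate have $L_B$ representatives, of whom $X_B$ are correct. For $n=n_0+2ka$,

$$\mathrm{Err}(P_n(k,B))=\mathbb P\big[Z_a\le a+\lfloor L_B/2\rfloor-X_B\big],$$

where $Z_a\sim\mathrm{Bin}(2a,\mu(k))$ is independent of $X_B$. This is a convex combination of finitely many probabilities $\mathbb P[Z_a\le a+j]$, with coefficients independent of $a$. The difference between the errors of two candidates is therefore a fixed finite linear combination of the probabilities $\mathbb P[Z_a=a+j]$.

For large $a$, each of these is $\mathbb P[Z_a=a]$ times a rational function of $a$. So each difference is eventually zero or eventually of constant sign. The set of optimal $B$ is thus eventually constant on the residue class. ∎

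#### 3.4.1 Numerical Example of the Optimal Partition

Return to $\mu(K)=K/(K+1)$. Here $\lambda=0$ and $I(K)=\ln\frac{K+1}{2\sqrt K}$.

| $K$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $I(K)/K$ | 0 | 0.0294 | 0.0479 | 0.0558 | 0.0588 | 0.0595 | 0.0590 |

The function $I$ is concave on $[3,\infty)$, so the table shows that $\mathcal K=\{6\}$. The defect

$$D_j(\theta_6)=r^*j-\ln\frac{\sqrt6\,(j+1)}{j+6}$$

is strictly convex in $j$ and vanishes at $6$. It is about $0.00766$ at $5$ and $0.00599$ at $7$.

By convexity, replacing an element $j>7$ of $B$ by $j-6$ sevens lowers the weight, as does replacing $j<5$ by $6-j$ fives. A five and a seven can be deleted together. An even pattern pays $\theta_6\approx0.896$, which is more than the cost of eleven sevens.

Let $s=(n-6)\bmod12$. For large $n$, the unique optimal partition has $s$ groups of size $7$ if $s\le6$, and $12-s$ groups of size $5$ if $s\ge7$. All its other groups have size $6$.

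### 3.5 Tightness of the Bounds

In these examples, $\mu=0$ at every size not mentioned. Examples 3 and 4 satisfy (A2) for every $\alpha\ge0$ once $A$ is small.

**Example 2 ($2k-1$ exceptional groups).** Let $\mu(k)=\mu(k+1)=0.6$. Then $\mathcal K=\{k\}$ and $2I(k)<\theta_k$. At tilt $\theta_k$, size $k+1$ has defect $I(k)/k$, and every size other than $k$ and $k+1$ has defect above $\theta_k$.

For $n\equiv k-1\pmod{2k}$, an odd pattern using only size $k+1$ needs at least $2k-1$ such groups. Exactly $2k-1$ of them have total defect below $2I(k)$. Every even pattern, and every pattern using another size, pays at least $\theta_k$. So the bound $2k-1$ in Theorem 5 is attained. ∎

**Example 3 (The constant 2 for the largest group).** Fix $K_*$ and $\epsilon<\frac14$, and let $A$ be small. Put $J=-\frac12\ln(4A(1-A))$, and let $k$ be the largest integer strictly below $J/\rho$. Set

$$\mu(K_*)=\tfrac12+\epsilon,\qquad\mu(k)=\mu(4k-1)=1-A.$$

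Then $\mathcal K=\{k\}$. Write $\theta=\theta_k$, so that $\theta-J=\ln(2(1-A))$. By Theorem 5, for large $n$ an optimal partition maximizes

$$V=\theta\,\mathbf 1[L\text{ odd}]+\sum_ig_{K_i}(\theta).$$

Sizes $k$ and $4k-1$ have value $J$. Size $K_*$ has value at most $h_*-\theta$, where $h_*=h(K_*)<\ln4$. All other sizes have value $-\theta$.

Take $n=(2a+4)k-1$ with $a$ large. Using $2a$ groups of size $k$ and one of size $4k-1$ gives $V_0=(2a+1)J+\theta$. A partition that avoids size $4k-1$ has at most $2a+3$ groups of size $k$. It also has $b\ge1$ other groups, which contain at least $k-1>2K_*$ voters in total.

- If $b=1$, that group has value $-\theta$. With $2a+3$ groups of size $k$, the number $L$ is even and $V-V_0=2(J-\theta)$. With fewer, $V-V_0\le J-\theta$.
- If $b=2$, at most one of the two groups has size $K_*$, so $V-V_0\le2(J-\theta)+h_*$.
- If $b\ge3$, then $V-V_0\le2J-3\theta+3h_*$.

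All these differences are negative for small $A$. Hence every optimal partition contains a group of size $4k-1=(2-o(1))\ln(1/A)/\rho$. ∎

**Example 4 (The constant 1 for the average size).** Fix $K_*$, $\epsilon$ and $0<\gamma<1$. Let $n=\lfloor\gamma\ln(1/A)/\rho\rfloor$, $\mu(K_*)=\frac12+\epsilon$ and $\mu(n)=1-A$. By Lemma 1(b), every partition with $L\ge2$ has $\Psi(\mathcal E)\le h(K_*)+\rho n$. For small $A$ this is below $\Psi(\ln(1/A))$. So the single group is the unique optimum and $\bar K=n$. ∎

## 4 Optimal Representative Democracy for Multiple Issues

In the multi-issue model of MX, each representative votes on $d$ issues, with marginal competence functions $\mu_1,\dots,\mu_d$. Different representatives are independent, but the votes of one representative may be correlated. A partition errs if the majority fails on at least one issue.

**Theorem 6 (Multiple issues).** *Suppose all marginals satisfy (A1) and (A2) with common parameters, and let $n\ge K_*$. If an optimal or optimal homogeneous partition has $L$ groups and $\bar K=n/L$, then*

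$$\rho n\le C+\ln d+L\ln(\bar K^\alpha/A).$$

*In particular, if $n\ge2(C+\ln d)/\rho$, then $L\ge n/\bar M$, where $\bar M$ does not depend on $d$.*

*Proof.* By Lemma 2 and a union bound, $\vec H_{K_*}$ errs with probability at most $de^{C-\rho n}$. By (8), the given partition errs on the first issue with probability at least $(A/\bar K^\alpha)^L$. Comparing the two gives the inequality. If $C+\ln d\le\rho n/2$, it implies $\rho\bar K\le2\ln(\bar K^\alpha/A)$. So $\bar K$ satisfies (7) and is at most $\bar M$. ∎

## 5 Summary and Future Work

For one issue and a fixed cost of voting, optimal groups are bounded unless a single representative is optimal infinitely often. Below the threshold $\lambda=r^*$, the optimal partition of a large population uses one size $k$ apart from at most $2k-1$ groups. Neither statement requires a shape condition on the competence function.

Several questions remain. Theorems 1–3 are explicit, but we have not bounded the population size from which Theorem 5 applies. Example 3 uses a non-monotone competence function, and the constant in Theorem 1 may be smaller for monotone ones. For multiple issues we bound only the average size, and it would be interesting to know how many different sizes an optimal partition must mix.

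## References

G. Arrhenius and K. Markström. 2024. More, better or different? Trade-offs between group size and competence development in jury theorems. arXiv:2404.09523.

R. R. Bahadur and R. Ranga Rao. 1960. On deviations of the sample mean. *Annals of Mathematical Statistics* 31, 1015–1027.

S. G. Bobkov, A. Marsiglietti and J. Melbourne. 2022. Concentration functions and entropy bounds for discrete log-concave distributions. *Combinatorics, Probability and Computing* 31, 54–72.

J.-F. Chamberland and V. V. Veeravalli. 2004. Asymptotic results for decentralized detection in power constrained wireless sensor networks. *IEEE Journal on Selected Areas in Communications* 22, 1007–1015.

H. Chernoff. 1952. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics* 23, 493–507.

S. L. Feld and B. Grofman. 1984. The accuracy of group majority decisions in groups with added members. *Public Choice* 42, 273–285.

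R. E. Gomory. 1965. On the relation between integer and noninteger solutions to linear programs. *Proceedings of the National Academy of Sciences* 53, 260–265.

D. Karotkin and J. Paroush. 2003. Optimum committee size: Quality-versus-quantity dilemma. *Social Choice and Welfare* 20, 429–441.

M. Magdon-Ismail and L. Xia. 2018. A mathematical model for optimal decisions in a representative democracy. arXiv:1807.06157. Conference version in *Advances in Neural Information Processing Systems* 31.

M. Revel, T. Lin and D. Halpern. 2021. The optimal size of an epistemic congress. arXiv:2107.01042.

J. N. Tsitsiklis. 1988. Decentralized detection by a large number of sensors. *Mathematics of Control, Signals, and Systems* 1, 167–182.
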